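\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[sort&compress,numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\X}{\bm X}
\newcommand{\Y}{\bm Y}
\newcommand{\bG}{\bm G}
\newcommand{\bP}{\bm P}
\newcommand{\bD}{\bm D}
\newcommand{\bB}{\bm B}
\newcommand{\bW}{\bm W}
\newcommand{\cI}{\mathcal I}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}

\title{Projected Newton-like Method under Total Positivity:\\ A Short Convergence Proof and a Necessary Correction}
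\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the convergence of the fast projected Newton-like (FPN) method of Cai, Cardoso, Palomar, and Ying, which estimates a precision matrix constrained to be an \textit{M}-matrix. Their main theorem asserts that the iterates always converge to the minimizer. We show that this is false as stated: for every choice of the line search parameters, there is a $4\times4$ instance on which the iterates converge to a non-optimal point. The cause is a threshold $\epsilon_k$, shared by all entries, that can vanish too quickly. When the same threshold formula is applied to each entry separately, we prove the full conclusion of the theorem with no further assumption, and with a global linear rate. For the unmodified method, we prove the conclusion whenever $\sum_k\epsilon_k=\infty$, a condition that is also necessary under strict complementarity. Both results follow from two elementary inequalities, without Lagrange multipliers or an analysis of limit points.
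\end{abstract}

\section{Introduction}

We consider the computation of the penalized maximum likelihood estimator of a Gaussian precision matrix whose off-diagonal entries are nonpositive. This sign pattern expresses multivariate total positivity of order two ($\mathrm{MTP}_2$), and the estimator solves a log-determinant program over \textit{M}-matrices \cite{slawski,lauritzen}.

The FPN method of Cai et al.\ \cite{cai} is attractive for this program because it uses second-order information at the cost of two matrix products. Each iteration sets some \textit{restricted} entries to zero, moves the \textit{free} entries along a Newton-like direction, and backtracks. The main guarantee \cite[Theorem~4.2]{cai} is that, from any initial point in a given level set, the objective decreases and the iterates converge to the minimizer.

The published argument analyzes the line search over five classes of indices, derives the KKT conditions, and checks them at each limit point. It concludes that the free part of the gradient tends to zero because the decrease in the objective does. That inference requires control of the step sizes. However, the lower bound available for them shrinks with the threshold $\epsilon_k$ that selects the restricted entries, and $\epsilon_k$ may tend to zero. We show that this gap cannot be closed. Thus we do not prove the theorem as printed; we disprove it, and give a short proof of its corrected forms.

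\subsection{Contributions}

This paper makes three contributions:
\begin{enumerate}
\item We reduce the analysis to two inequalities. One bounds the step size from below (Proposition~\ref{prop:step}). The other shows that a step of size $\gamma$ removes a fraction of the optimality gap proportional to $\gamma$ (Proposition~\ref{prop:gap}).

\item We deduce the conclusion of \cite[Theorem~4.2]{cai} unconditionally for an entrywise threshold, and for the original threshold when $\sum_k\epsilon_k=\infty$ (Theorem~\ref{thm:main}). In the first case the convergence is linear from the first iteration, without strict complementarity.

\item We construct a counterexample to the printed statement for all admissible values of the parameters (Theorem~\ref{thm:counter}), so that a correction is unavoidable. The convergence proof is independent of this construction.
\end{enumerate}

\paragraph{Notation:} All matrices are real and symmetric, with inner product $\ip{\X}{\Y}=\mathrm{tr}(\X\Y)$ and Frobenius norm $\norm{\cdot}$. For a symmetric set $\mathcal A$ of index pairs, $\X_{\mathcal A}$ is the matrix that agrees with $\X$ on $\mathcal A$ and is zero elsewhere. The set of positions of the nonzero entries of $\X$ is $\mathrm{supp}(\X)$.

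\section{Problem Formulation and Related Work}

We state the optimization problem and its basic properties, and then describe the earlier work on which we rely.

\subsection{Problem formulation}

Let $\bm S\succeq\bm0$ be a $p\times p$ sample covariance matrix with positive diagonal. Let $\bm\Lambda$ have zero diagonal and off-diagonal weights $\lambda_{ij}\ge0$, and put $\bm C=\bm S-\bm\Lambda$. Given a symmetric set $\cE$ of off-diagonal pairs, define
\[
\Omega=\{\X \mid X_{ij}\le0 \text{ for } i\ne j,\ \ X_{ij}=0 \text{ for } (i,j)\in\cE\}.
\]
On $\Omega$ the penalty $\sum_{i\ne j}\lambda_{ij}|X_{ij}|$ equals $-\ip{\bm\Lambda}{\X}$, so the problem of \cite{cai} is
\begin{equation}\label{eq:problem}
\underset{\X\in\Omega,\ \X\succ\bm0}{\mathsf{minimize}}\quad f(\X):=-\log\det\X+\ip{\bm C}{\X},
\end{equation}
with $\nabla f(\X)=\bm C-\X^{-1}$. Throughout, we suppose that
\begin{equation}\label{eq:standing}
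C_{ij}<\sqrt{S_{ii}S_{jj}}\qquad\text{for all } i\ne j \text{ with } (i,j)\notin\cE.
\end{equation}
This is automatic when the corresponding $\lambda_{ij}$ are positive, as the proof of \cite[Lemma~B.1]{cai} requires. It also allows $\bm\Lambda=\bm0$, where for $\cE=\varnothing$ it is the condition of Slawski and Hein for a minimizer to exist \cite[Theorem~1]{slawski}.

Fix a feasible $\X^o$, and let $L_f$ be the set of feasible $\X$ with $f(\X)\le f(\X^o)$. The following standard facts are proved in Appendix~\ref{app:level}.

\begin{lemma}\label{lem:level}
The set $L_f$ is convex and compact, and there are $m,M>0$ with $m\bm I\preceq\X\preceq M\bm I$ on $L_f$. For any such $m,M$ and all $\X,\Y\in L_f$,
\begin{equation}\label{eq:taylor}
\frac{\norm{\Y-\X}^2}{2M^2}\le f(\Y)-f(\X)-\ip{\nabla f(\X)}{\Y-\X}\le\frac{\norm{\Y-\X}^2}{2m^2}.
\end{equation}
Problem \eqref{eq:problem} has a unique minimizer $\X^\star$, and the gap $\Delta(\X):=f(\X)-f(\X^\star)$ satisfies
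\begin{equation}\label{eq:growth}
\norm{\X-\X^\star}^2\le2M^2\Delta(\X),\qquad \X\in L_f.
\end{equation}
\end{lemma}

We fix such $m$ and $M$, together with a bound $\Gamma>0$ for $\norm{\nabla f}$ on $L_f$.

\subsection{Related work}

FPN belongs to the two-metric projection methods of Bertsekas \cite{bertsekas} and Gafni and Bertsekas \cite{gafni}. The classical analysis shows that their limit points are stationary, and Wu and Xie \cite{wu} obtained complexity bounds from explicit lower bounds on the step size. In the methods of \cite{bertsekas,wu}, the line search also shortens the move of the restricted variables. FPN sets them to zero regardless of the step size, so those results do not apply to it. The convergence of a feasible descent method to a non-stationary point, known as jamming, is a classical phenomenon \cite{wolfe}. Our counterexample is an instance of it.

The entrywise rule that we use is not new. Apart from a cap, it is the active-set estimate of Facchinei and Lucidi \cite{facchinei}. The closest analysis is that of Cristofari, De Santis, Lucidi, and Rinaldi \cite{cristofari}. They prove that moving the variables selected by this estimate to their bounds decreases the objective, and they obtain stationary limit points for a two-stage method.

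The line search analyses in \cite{cai,wu,cristofari} shorten the step until the projection can do no harm, which ties the step to the distances of the free variables from their bounds. We let the projection act and bound its cost by a quadratic term. This removes the case analysis and, under the entrywise rule, gives a uniform step size. We then turn the decrease into a contraction by Polyak's gradient domination argument \cite{polyak,karimi}, adapted to the partition of the variables.

\section{Algorithm}\label{sec:alg}

We describe one iteration at a point $\X\in L_f$, writing $\bG=\nabla f(\X)$. The parameters are $\alpha,\beta\in(0,1)$ and $\delta>0$, and we set $\kappa=2(1-\alpha)m^2$. A subscript $k$ marks a quantity computed at the $k$-th iterate $\X_k$.

\subsection{Selecting the \textit{restricted} and \textit{free} variables}

The candidates for restriction are the entries near zero that the negative gradient pushes toward zero:
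\[
\cT=\{(i,j)\notin\cE \mid -\delta\le X_{ij}\le0,\ G_{ij}<0\}.
\]
The \emph{original rule} \cite[(8)--(9)]{cai} takes the restricted set to be
\begin{equation}\label{eq:original}
\cI=\cE\cup\{(i,j)\in\cT \mid |X_{ij}|\le\epsilon\},\qquad
\epsilon=\min\Big(\kappa\min_{(i,j)\in\cT}|G_{ij}|,\ \delta\Big),
\end{equation}
with $\epsilon=\delta$ if $\cT$ is empty. The \emph{entrywise rule} drops the minimum over $\cT$:
\begin{equation}\label{eq:entrywise}
\cI=\cE\cup\{(i,j)\in\cT \mid |X_{ij}|\le\kappa|G_{ij}|\}.
\end{equation}
The two rules have the same cost, and they select the same set whenever $\epsilon=\delta$. The free set $\cF$ is the complement of $\cI$, and contains the diagonal.

Under either rule,
\begin{equation}\label{eq:partition}
|X_{ij}|\le\kappa|G_{ij}|\ \text{ on } \cI,\qquad\quad
-G_{ij}\le\rho\,|X_{ij}|\ \text{ for off-diagonal } (i,j)\in\cF,
\end{equation}
where
\begin{equation}\label{eq:rho}
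\rho=\Gamma/\epsilon\ \text{ under \eqref{eq:original}},\qquad\quad
\rho=\max(\Gamma/\delta,\,1/\kappa)\ \text{ under \eqref{eq:entrywise}}.
\end{equation}
The first inequality is immediate. For the second, a free off-diagonal entry with $G_{ij}<0$ has $|X_{ij}|>\epsilon$ under \eqref{eq:original}, and $|X_{ij}|>\min(\delta,\kappa|G_{ij}|)$ under \eqref{eq:entrywise}.

\subsection{Computing the search direction}

The direction is $\bP=(\X\bG_{\cF}\X)_{\cF}$. The progress available on the free and restricted sets is measured by
\[
a=\ip{\bG}{\bP}=\norm{\X^{1/2}\bG_{\cF}\X^{1/2}}^2,\qquad
b=\ip{\bG}{\X_{\cI}}=\sum_{(i,j)\in\cI}|G_{ij}|\,|X_{ij}|.
\]
Diagonalizing $\X$ shows that $m\norm{\bm A}\le\norm{\X^{1/2}\bm A\X^{1/2}}\le M\norm{\bm A}$ for every $\bm A$. Together with \eqref{eq:partition}, this gives
\begin{equation}\label{eq:ab}
m^2\norm{\bG_{\cF}}^2\le a,\qquad
\norm{\bP}^2\le\norm{\X\bG_{\cF}\X}^2\le M^2a,\qquad
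\norm{\X_{\cI}}^2\le\kappa b.
\end{equation}

\subsection{Computing the step size}

The trial point $\X(\gamma)$ is obtained from $\X_{\cF}-\gamma\bP$ by replacing its positive off-diagonal entries with zero. Following \cite[Section~3.3]{cai}, the next iterate is $\X(\gamma)$ for the first $\gamma$ in $1,\beta,\beta^2,\ldots$ such that
\begin{equation}\label{eq:armijo}
\X(\gamma)\succ\bm0\qquad\text{and}\qquad f(\X(\gamma))\le f(\X)-\alpha(\gamma a+b).
\end{equation}
The next two propositions carry the whole analysis. They hold for both rules, and are proved in Appendices~\ref{app:step} and~\ref{app:gap}.

\begin{proposition}\label{prop:step}
For $\X\in L_f$, condition \eqref{eq:armijo} holds whenever
\[
0<\gamma\le\bar\gamma:=\frac{(1-\alpha)\,m^2}{M^2(1+m^2\rho)}.
\]
\end{proposition}

\begin{proposition}\label{prop:gap}
If $\X\in L_f$ and $\gamma\in(0,1]$ satisfy \eqref{eq:armijo}, then
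\[
\Delta(\X(\gamma))\le\Big(1-\alpha\gamma\,\frac{m^2}{M^2}\Big)\Delta(\X).
\]
\end{proposition}

\section{Convergence Analysis}

Combining the two propositions gives the corrected form of \cite[Theorem~4.2]{cai}. Write $\Delta_k=\Delta(\X_k)$ and $c=\alpha(1-\alpha)\beta\,(m/M)^4$.

\begin{theorem}\label{thm:main}
Let $\X_0\in L_f$. Under either rule, the iterates are well defined, and $f(\X_k)$ decreases monotonically, strictly so while $\X_k\ne\X^\star$.
\begin{enumerate}
\item[(i)] Under the entrywise rule \eqref{eq:entrywise}, $\X_k$ converges to $\X^\star$. With $\rho=\max(\Gamma/\delta,1/\kappa)$,
\[
\frac{\norm{\X_k-\X^\star}^2}{2M^2}\le\Delta_k\le\Big(1-\frac{c}{1+m^2\rho}\Big)^k\Delta_0.
\]
\item[(ii)] Under the original rule \eqref{eq:original},
\[
\frac{\norm{\X_k-\X^\star}^2}{2M^2}\le\Delta_k\le\exp\Big(-\frac{c}{\delta+m^2\Gamma}\sum_{l<k}\epsilon_l\Big)\Delta_0.
\]
In particular, $\X_k$ converges to $\X^\star$ if $\sum_k\epsilon_k=\infty$.
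\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. It allows any $\delta>0$, whereas \cite{cai} takes $\delta$ below the smallest nonzero magnitude of an entry of $\X^\star$. The next theorem shows that the condition in (ii) cannot be omitted, however small $\delta$ is.

\begin{theorem}\label{thm:counter}
For all $\alpha,\beta\in(0,1)$, there are an instance of Problem \eqref{eq:problem} with $p=4$, $\cE=\varnothing$, $\bm S\succ\bm0$, and $\lambda_{ij}>0$ for $i\neq j$, and a feasible point $\X_0$, with the following property. For every $\delta>0$, every level set $L_f$ containing $\X_0$, and every $m$ as in Lemma~\ref{lem:level}, the iterates under the original rule \eqref{eq:original} converge to a point other than $\X^\star$.
\end{theorem}

The proof is in Appendix~\ref{app:counter}. In the example, $X_{13}$ stays at zero while its gradient tends to zero from below. This keeps $\epsilon_k$ smaller than $|X_{12}|$, so $X_{12}$ is never restricted, although it tends to zero and its own gradient does not. Every trial step that takes $X_{12}$ to its bound is rejected, and the accepted steps form a geometric sequence.

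Finally, we show that the condition in (ii) is exact under the hypotheses used for support identification in \cite[Theorem~4.4]{cai}. Let $\cV$ be the complement of $\mathrm{supp}(\X^\star)$.

\begin{assumption}\label{ass:strict}
We have $[\nabla f(\X^\star)]_{ij}<0$ on $\cV\setminus\cE$, and $|X^\star_{ij}|>\delta$ on $\mathrm{supp}(\X^\star)$.
\end{assumption}

\begin{corollary}\label{cor:support}
Suppose that Assumption~\ref{ass:strict} holds. Under the original rule, $\X_k\to\X^\star$ if and only if $\sum_k\epsilon_k=\infty$, and this is the case whenever $\Delta_0$ is small enough. Under either rule, $\X_k\to\X^\star$ implies $\cF_k=\mathrm{supp}(\X^\star)$ for all large $k$.
\end{corollary}

The proof is in Appendix~\ref{app:support}.

\section{Conclusions and Discussions}

We have derived the convergence of FPN from a step size bound and a contraction of the optimality gap. The same two estimates locate the defect of the original rule: a single small gradient entry lowers the threshold for all the others. Comparing each entry with its own gradient removes the defect, keeps the direction and the line search, and gives global linear convergence.

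Our results have limitations. The counterexample uses a specially constructed initial point, and we do not know whether the original rule succeeds from almost every start. It does not call into question the experiments in \cite{cai}, which use a fixed threshold. Moreover, the constants in Theorem~\ref{thm:main} are worst-case bounds over $L_f$, and we have not examined the asymptotic rate in \cite[Theorem~4.5]{cai}.

\appendix

\section{Proofs}

Appendices~\ref{app:level}--\ref{app:main} contain the convergence proof. Appendix~\ref{app:counter} constructs the counterexample, and Appendix~\ref{app:support} proves the corollary.

\subsection{Proof of Lemma~\ref{lem:level}}\label{app:level}

\begin{proof}
Put $s_i=\sqrt{S_{ii}}$. By \eqref{eq:standing}, there is $\eta\in[0,1)$ with $C_{ij}\le\eta s_is_j$ for all off-diagonal $(i,j)\notin\cE$. For feasible $\X$, the sign constraints give
\[
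\ip{\bm C}{\X}\ge\eta\,\bm s^\top\X\bm s+(1-\eta)\sum_is_i^2X_{ii}\ge\mu\,\mathrm{tr}(\X),\qquad \mu:=(1-\eta)\min_is_i^2>0.
\]
Hence $f(\X)\ge\sum_i(\mu x_i-\log x_i)$, where the $x_i$ are the eigenvalues of $\X$. The function $\mu x-\log x$ is bounded below and tends to $+\infty$ at $0$ and at $\infty$. So on $L_f$ the eigenvalues lie in an interval $[m,M]\subset(0,\infty)$, and $L_f$ is compact.

The second derivative of $f$ at $\X$ in a direction $\bD$ is $\norm{\X^{-1/2}\bD\X^{-1/2}}^2$, so $f$ and $L_f$ are convex. On $L_f$ this derivative lies between $\norm{\bD}^2/M^2$ and $\norm{\bD}^2/m^2$, and Taylor's theorem gives \eqref{eq:taylor}. A minimizer $\X^\star$ exists by compactness, and $\ip{\nabla f(\X^\star)}{\X-\X^\star}\ge0$ on the convex set $L_f$. Thus \eqref{eq:taylor} implies \eqref{eq:growth}, which implies uniqueness.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:step}}\label{app:step}

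\begin{proof}
Let $\bm R$ be the part removed by the projection: $R_{ij}=\max(X_{ij}-\gamma P_{ij},0)$ for off-diagonal $(i,j)\in\cF$, and $R_{ij}=0$ otherwise. Then
\begin{equation}\label{eq:D}
\bD:=\X(\gamma)-\X=-\X_{\cI}-\gamma\bP-\bm R,\qquad
\ip{\bG}{\bD}=-b-\gamma a-\ip{\bG}{\bm R}.
\end{equation}
Wherever $R_{ij}>0$, we have $|X_{ij}|+R_{ij}=\gamma|P_{ij}|$. At such an entry $|D_{ij}|=|X_{ij}|\le\gamma|P_{ij}|$ and, by \eqref{eq:partition},
\[
-G_{ij}R_{ij}\le\rho\,|X_{ij}|\,R_{ij}\le\rho\gamma^2P_{ij}^2.
\]
Summing over the entries and using \eqref{eq:ab}, we get
\[
-\ip{\bG}{\bm R}\le\rho\gamma^2M^2a,\qquad \norm{\bD}^2\le\kappa b+\gamma^2M^2a.
\]
Since $\kappa=2(1-\alpha)m^2$ and $\gamma\le\bar\gamma$, it follows that
\begin{equation}\label{eq:model}
\ip{\bG}{\bD}+\frac{\norm{\bD}^2}{2m^2}
\le-\alpha b-\gamma a+\gamma^2M^2\Big(\rho+\frac1{m^2}\Big)a
\le-\alpha(\gamma a+b)\le0.
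\end{equation}
By \eqref{eq:taylor}, this proves \eqref{eq:armijo} provided that $\X(\gamma)\in L_f$.

Suppose that $\X(\gamma)\notin L_f$. Then $\bD\ne\bm0$, and $\ip{\bG}{\bD}<0$ by \eqref{eq:model}. The segment from $\X$ to $\X(\gamma)$ lies in $\Omega$, so its last point in $L_f$ is $\X+t\bD$ for some $0<t<1$. By \eqref{eq:taylor} and \eqref{eq:model},
\[
f(\X+t\bD)-f(\X)\le t\Big(\ip{\bG}{\bD}+t\,\frac{\norm{\bD}^2}{2m^2}\Big)<0.
\]
As the positive definite cone is open and $f$ is continuous on it, the segment stays in $L_f$ slightly beyond $t$. This is a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

\begin{proof}
We have $\ip{\bG_{\cI}}{\X^\star}\ge0$, because $X^\star_{ij}=0$ on $\cE$, while $G_{ij}<0$ and $X^\star_{ij}\le0$ on $\cI\setminus\cE$. The lower bound in \eqref{eq:taylor} with $\Y=\X^\star$ therefore gives
\[
\Delta(\X)\le b+\ip{\bG_{\cF}}{\X-\X^\star}-\frac{\norm{\X-\X^\star}^2}{2M^2}
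\le b+\frac{M^2}{2}\norm{\bG_{\cF}}^2
\le\frac{M^2}{m^2}(a+b),
\]
where we completed the square and then used \eqref{eq:ab}. By \eqref{eq:armijo} and $\gamma\le1$, the objective falls by at least $\alpha\gamma(a+b)\ge\alpha\gamma(m/M)^2\Delta(\X)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $\X_k\in L_f$. Since $\bar\gamma_k<1$, Proposition~\ref{prop:step} shows that backtracking stops at some $\gamma_k\ge\beta\bar\gamma_k$, and $\X_{k+1}\in L_f$ by \eqref{eq:armijo}. Proposition~\ref{prop:gap} now yields
\[
\Delta_{k+1}\le\Big(1-\frac{c}{1+m^2\rho_k}\Big)\Delta_k,
\]
which proves the monotonicity. Under the entrywise rule $\rho_k$ is constant. Under the original rule $1+m^2\rho_k\le(\delta+m^2\Gamma)/\epsilon_k$, since $\epsilon_k\le\delta$. Iterating and applying \eqref{eq:growth} gives (i) and (ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

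\begin{proof}
We choose a non-optimal point $\bB$, construct a sequence converging to it, and check that the algorithm generates a tail of this sequence. Take $q=\beta^{\ell}$, with $\ell$ a large positive integer, and a small $h>0$, such that
\begin{equation}\label{eq:params}
\theta:=\frac{\beta}{1-q}<1-8h^2.
\end{equation}
In particular, $h^2<1/8$.

\medskip\noindent\textit{The instance.} Let
\[
\bB=\begin{bmatrix}1&0&0&-1\\0&1&0&-1\\0&0&1&-h\\-1&-1&-h&2+2h^2\end{bmatrix},\quad
\bm w=\begin{bmatrix}1\\1\\h\\1\end{bmatrix},\quad
\bm u=\begin{bmatrix}1+h\\1+h\\0\\1\end{bmatrix},\quad
\bm v=\bB\bm u=h\begin{bmatrix}1\\1\\-1\\2h-2\end{bmatrix}.
\]
Direct multiplication gives
\[
\bW:=\bB^{-1}=\mathrm{diag}(1,1,1,0)+h^{-2}\bm w\bm w^\top\succ\bm0,\qquad
\bm w^\top\bB\bm w=h^2,\qquad \bm u^\top\bm v=4h^2.
\]
Thus $\bB$ is feasible, and $\lambda_{\min}(\bB)\le h^2/(3+h^2)<h^2/3$.

Set $\bm C=\bW-\bm u\bm u^\top$, which is positive definite because $\bm u^\top\bB\bm u<1$. Take all $\lambda_{ij}$ equal to a positive number so small that $\bm S:=\bm C+\bm\Lambda\succ\bm0$. Then $\nabla f(\bB)=-\bm u\bm u^\top$. This gradient has a nonzero diagonal entry, so $\bB\ne\X^\star$.

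Fix $\cI=\{(1,3),(3,1),(2,3),(3,2)\}$, let $\cF$ be its complement, and define
\[
\bP(\X)=\big(\X\,(\nabla f(\X))_{\cF}\,\X\big)_{\cF}.
\]
Since $u_3=0$, the gradient at $\bB$ vanishes on $\cI$. Hence
\begin{equation}\label{eq:PB}
\bP(\bB)=-(\bm v\bm v^\top)_{\cF}=-\bm v\bm v^\top-h^2\bm N,\qquad
\ip{\nabla f(\bB)}{\bP(\bB)}=(\bm u^\top\bm v)^2=16h^4,
\end{equation}
where $\bm N$ has ones on $\cI$ and zeros elsewhere.

\medskip\noindent\textit{The sequence.} Let $\mathcal B$ be a closed ball of radius $r$ about $\bB$ inside the positive definite cone. On $\mathcal B$, the smooth map $\bP(\cdot)$ is bounded by some $L$ and is $L$-Lipschitz. Put $\tau_k=\sum_{l\ge k}q^l=q^k/(1-q)$, and take $K$ with $L\tau_K<\min(r,1)$. Then
\[
(\X_k)_{k\ge K}\ \longmapsto\ \Big(\bB+\sum_{l\ge k}q^l\bP(\X_l)\Big)_{k\ge K}
\]
is a contraction of the complete space of $\mathcal B$-valued sequences with the supremum metric. Its fixed point satisfies $\norm{\X_k-\bB}\le L\tau_k$, and therefore
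\begin{equation}\label{eq:orbit}
\X_{k+1}=\X_k-q^k\bP(\X_k),\qquad (\X_k)_{\cI}=\bm0,\qquad \X_k=\bB+\tau_k\bP(\bB)+O(\tau_k^2).
\end{equation}
In particular, $[\X_k]_{12}=-h^2\tau_k+O(\tau_k^2)$. For large $k$, the point $\X_k$ is thus feasible and has $\lambda_{\min}(\X_k)<h^2/3$. If the algorithm starts at such a point, every admissible $m$ is below $h^2/3$, and so $\kappa\le2h^4/9$.

It suffices to show that, for $k$ beyond an index independent of $\delta$ and of $\kappa\in(0,2h^4/9]$, one iteration maps $\X_k$ to $\X_{k+1}$. We can then start at a sufficiently late term and renumber.

\medskip\noindent\textit{The restricted set is $\cI$.} Expanding the inverse and using \eqref{eq:PB} and $\bW\bm v=\bm u$, we find
\[
\bG_k=\nabla f(\bB)+\tau_k\bW\bP(\bB)\bW+O(\tau_k^2)
=-(1+\tau_k)\bm u\bm u^\top-\tau_kh^2\,\bW\bm N\bW+O(\tau_k^2).
\]
For $i=1,2$,
\[
[\bW\bm N\bW]_{i3}=(W_{i1}+W_{i2})W_{33}+W_{i3}(W_{13}+W_{23})=2(1+2h^{-2})+2h^{-2}.
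\]
So the entries of $\bG_k$ on $\cI$ are $-(6+2h^2)\tau_k+O(\tau_k^2)$, and lie in $(-7\tau_k,0)$ for large $k$. As $\X_k$ vanishes on $\cI$, these pairs belong to $\cT_k$ and are restricted. Moreover,
\[
\epsilon_k\le7\kappa\tau_k\le\tfrac{14}{9}h^4\tau_k<\tfrac14h^2\tau_k.
\]
For large $k$, the right-hand side is smaller than $|[\X_k]_{12}|$, and also than $|[\X_k]_{i4}|$ for $i=1,2,3$. No other pair is therefore restricted. Consequently $\bP_k=\bP(\X_k)$, $b_k=0$, and $a_k\to16h^4$.

\medskip\noindent\textit{Every trial step larger than $q^k$ is rejected.} Such a step satisfies $q^k/\beta\le\gamma\le1$, so $\tau_k\le\theta\gamma$. With $\bm R$ as in \eqref{eq:D}, we have, uniformly in these $\gamma$,
\[
R_{12}\ge[\X_k]_{12}-\gamma[\bP_k]_{12}\ge\gamma\big((1-\theta)h^2-o(1)\big).
\]
For $i=1,2,3$, we have $B_{i4}\le-h$ and $|[\bP(\bB)]_{i4}|=2h^2(1-h)\le h/2$, so $R_{i4}=0$ for large $k$. Also $[\bG_k]_{12}\to-(1+h)^2<-1$. If $\X_k(\gamma)$ is not positive definite, it is rejected. Otherwise, convexity and \eqref{eq:D} give
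\[
f(\X_k(\gamma))-f(\X_k)\ge-\gamma a_k-2[\bG_k]_{12}R_{12}
\ge2h^2\gamma\big(1-\theta-8h^2-o(1)\big).
\]
By \eqref{eq:params} this is positive for large $k$, so the step is again rejected.

\medskip\noindent\textit{The step $q^k=\beta^{\ell k}$ is accepted.} Since $\X_{k+1}$ is feasible, \eqref{eq:orbit} shows that $\X_k(q^k)=\X_{k+1}$. By Taylor's theorem,
\[
f(\X_{k+1})-f(\X_k)=-q^ka_k+O(q^{2k})\le-\alpha q^ka_k
\]
for large $k$, because $a_k\to16h^4>0$ and $\alpha<1$.

The algorithm therefore generates a tail of \eqref{eq:orbit}, which converges to $\bB\ne\X^\star$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:support}}\label{app:support}

\begin{proof}
By continuity, there are $\sigma>0$ and a neighborhood of $\X^\star$ in which every feasible $\X$ satisfies
\[
|X_{ij}|>\delta\ \text{ on } \mathrm{supp}(\X^\star),\qquad
G_{ij}\le-\sigma\ \text{ and }\ |X_{ij}|\le\min(\kappa\sigma,\delta)\ \text{ on } \cV\setminus\cE.
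\]
There $\cT=\cV\setminus\cE$ and $\epsilon\ge\min(\kappa\sigma,\delta)$, and both rules give $\cI=\cV$. If $\X_k\to\X^\star$, the iterates eventually stay in this neighborhood, so $\cF_k=\mathrm{supp}(\X^\star)$ for large $k$ and $\sum_k\epsilon_k=\infty$. Conversely, under the original rule, $\sum_k\epsilon_k=\infty$ implies $\X_k\to\X^\star$ by Theorem~\ref{thm:main}(ii). Finally, if $\Delta_0$ is small enough, monotonicity and \eqref{eq:growth} keep all iterates in the neighborhood, and again $\sum_k\epsilon_k=\infty$.
\end{proof}

\end{document}
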